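# The Price of Annealing Late: A Sharp Law for the Recovery of a Postponed Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard explanation for learning rate annealing is that a large initial rate postpones a hard-to-fit feature, which is learned once the rate is lowered. We ask how long the postponement lasts. We study label noise SGD in the two-layer ReLU model of Wei, Ren and Du, when most examples carry only the hard feature. Suppose the rate falls from $\eta_1$ to $\eta_2$ by step $T$, starting well above an explicit critical rate and ending well below it. We prove that the feature is then learned after $T^{(1\pm\varepsilon)\eta_1/\eta_2}$ further steps. The exponent is the same for step, linear and cosine decay, and it does not depend on the width or the flipping probability. Training at rate $\eta_2$ from the start takes only polynomial time. So does making the same drop at a moment when the gradient noise sets a record. For small initializations the feature is never recovered.

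## 1. Introduction

Neural networks are usually trained with a large learning rate that is later reduced. One account of this practice rests on the order in which features are learned: the noisy first phase holds back delicate features, and the second phase picks them up. The account requires that the first phase leave the network able to learn what it held back. This paper measures how much of that ability survives.

On the side of the learning rate, Li, Wei and Ma [10] introduced a distribution with a noisy linear component $\mathcal P$ and a noiseless nonlinear component $\mathcal Q$. They proved that a large rate postpones $\mathcal Q$ and that $\mathcal Q$ is learned in polynomial time after annealing. Their algorithm adds independent Gaussian noise to every weight, which keeps refreshing the hidden units. Wei, Ren and Du [14] replace this noise by label noise SGD, and again state a polynomial bound that does not grow with the length of the first phase. Annealing also provably helps in convex problems [11] and in nonconvex global optimization [12].

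On the side of the noise, label noise is known to favor flat minima of smooth models [2, 5], and gradient noise can attract SGD to simpler subnetworks [3]. Cornacchia et al. [4] prove that pure label noise can kill ReLU units on orthogonal inputs. Dufort-Labbé et al. [6] model unit death as an absorbed random walk and observe that Gaussian noise can revive units while SGD noise cannot. Holzmüller and Steinwart [9] show that gradient descent can leave a ReLU network stuck at a linear fit.

The closest result is due to Zhao et al. [15]. They prove that a two-unit network with weight decay, pretrained on one task, fails on a second task for $e^{\Omega(1/\eta)}$ steps. This is a lower bound whose horizon does not depend on the length of pretraining, and it holds on a set of initializations of probability about one percent.

In this work we determine the delay, with matching upper and lower bounds on its exponent. The result holds on a single task, at polynomial width, with probability tending to one. The first phase removes every unit within distance about $\sqrt{2\eta_1\log T}$ of the ReLU kink. The second phase must wait for a fluctuation as large as the largest one of the first. Its waiting time $D$ therefore satisfies
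$$\eta_2\log D\approx\eta_1\log T .$$
Exit times exponential in the inverse noise level are classical [7] and have been studied for SGD [1], and memory through noise records is an idea from glassy dynamics [13]. Here the barrier is built by the training run itself, and we compute its height.

## 2. Preliminaries

**Data Distribution** We use the distribution of [10, 14]. The label $y$ is uniform on $\{\pm1\}$, and $x=(x_1,x_2)\in\mathbb R^d\times\mathbb R^d$. An example has $x_2=0$ with probability $p_0$. It has $x_1=0$ with probability $q_0$, and we then call it *pure*. Otherwise both parts are present.

When present, $x_1$ is drawn from the half-Gaussian component $\mathcal P_y$, of which we use only that $\mathbb E\|x_1\|^2=O(1)$. When present,
$$x_2=\alpha(z+\beta\zeta),\qquad \alpha\sim\mathcal U[0,1],\qquad \|z\|=1,\quad \|\zeta\|=r,\quad z\perp\zeta .$$
Here $\beta=0$ if $y=1$, and $\beta$ is uniform on $\{\pm1\}$ if $y=-1$. Thus $\mathcal Q$ consists of three *rays*, with weights $\pi_0=\frac12$, $\pi_{\pm1}=\frac14$ and labels $y_0=1$, $y_{\pm1}=-1$. The training set has $N$ independent examples.

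**Parameterization** As in [10] and [14, Appendix C], each part of the input has its own hidden units:
$$f(x)=f^{\mathcal P}(x_1)+g(x_2),\qquad g(x_2)=\frac1{\sqrt m}\sum_{j=1}^m u_j\,(V_j\cdot x_2)_+ .$$
The signs $u_j$ are independent, uniform and frozen, and initially $V_j\sim\mathcal N(0,\tau_0^2I)$. A unit is *positive* or *negative* according to $u_j$. The branch $f^{\mathcal P}$ has the same form.

**Loss Function** We use $\ell(v)=\log(1+e^{-v})$. An example is misclassified if $yf(x)\le0$.

**Additional Notations** Write $g_\beta=g(z+\beta\zeta)$ and $\|g\|=\max_\beta|g_\beta|$. We say that $\mathcal Q$ is *learned* when $y_\beta g_\beta>0$ for all three rays. The test error is at most $1-q_0$ when $\mathcal Q$ is learned, and at least $q_0/4$ when it is not. Put
$$s=\tau_0\sqrt m,\qquad \eta_c=rs .$$
"With high probability" (w.h.p.) means with probability $1-o(1)$ as $d\to\infty$, over the data, the initialization and the training.

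## 3. Main Results

### 3.1. Training Algorithms

Step $t$ draws a uniform training example, flips its label with probability $\delta$, and takes a gradient step on the hidden weights with rate $\lambda_t$. We compare three schedules. The constants $c,\varepsilon$ are fixed in Section 3.2.

**Annealing (LNSGD-LS).** The rates are deterministic, nonincreasing and at most $\eta_1$. They satisfy $\lambda_t\ge(1-c)\eta_1$ for $t\le T/\log d$, and $\lambda_t=\eta_2$ for $t\ge t_0:=T$. This covers step, linear and cosine decay.

**No annealing (LNSGD-S).** The rate is $\eta_2$ from $t_0:=0$ on.

**Annealing at a record (LNSGD-R).** Let $S_t=\sum_{v<t}h_v$, where
$$h_t=\tfrac12\lambda_t\alpha_t\big(\tilde y_t-\tanh(f_t(x_t)/2)\big).$$
Here $x_t$ is the example drawn and $\tilde y_t$ is the label used. We set $\alpha_t=\beta_t=0$ if the example has no $\mathcal Q$ part. The rate drops from $\eta_1$ to $\eta_2$ at the first step $t_0>T^{1-\varepsilon}$ with $S_{t_0}\ge\max_{t<t_0}S_t+\eta_1/5$.

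For each algorithm, the *delay* $D$ is the least $n\ge0$ such that $\mathcal Q$ is learned at step $t_0+n$.

### 3.2. Assumptions

Fix small constants $\gamma,\varepsilon>0$, and let $c>0$ be sufficiently small in terms of them.

**Assumption 1 (Overparameterization)** *We have $d\le m\le d^{1/\gamma}$, $\tau_0\le d^{-\gamma}$ and $d^\gamma\le s\le d^{3/2-\gamma}$.*

**Assumption 2 (Hyperparameters)** *We have $0\le\delta\le\frac14$, $d^\gamma\le T\le d^{3/2-\gamma}$, $d^{-c}\le\eta_1\le c^2/(3\log d)$ and $d^{-1/\gamma}\le\eta_2\le\eta_1$. In particular,*
$$G:=\sqrt{2\eta_1\log T}\le c .$$

**Assumption 3 (Data Generation)** *We have $r=d^{-3/4}$, $N\ge d$ and $1-q_0\le cG$.*

Call $\eta_1$ *large* if $\eta_1\ge\eta_c\log^3d$. Call $\eta_2$ *small* if $\eta_2\le\min(\eta_1,\eta_c)/\log^2d$.

### 3.3. Main Theorems

**Theorem 4 (LNSGD-LS)** *Under Assumptions 1–3, let $\eta_1$ be large. Each of the following holds w.h.p.*

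*(a) $D\ge T^{(1-\varepsilon)\eta_1/\eta_2}$. For this many steps after $T$, the branch $g$ is exactly linear on the three rays.*

*(b) If $\eta_2$ is small, then $D\le T^{(1+\varepsilon)\eta_1/\eta_2}$.*

*(c) If $\eta_2$ is small and the first $T$ steps are replaced by full-batch gradient descent, then $D\le T^{\varepsilon\eta_1/\eta_2}$.*

Part (a) allows any ratio of rates. A tenfold drop at step $T$ leaves $\mathcal Q$ unlearned for nearly $T^{10}$ steps. Part (c) shows that the exponent is produced by the noise of the first phase. Its independence of $\delta$ has a simple cause: to a linear predictor, the labels of $\mathcal Q$ already look like fair coins.

**Theorem 5 (Polynomial delay)** *Under Assumptions 1–3, let $\eta_2$ be small. W.h.p. $D\le\lceil100m/(r^2\eta_2)\rceil$ for each of the following:*

*(a) LNSGD-S;*

*(b) LNSGD-R with $\eta_1$ large, in which case also $t_0\le T$;*

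*(c) LNSGD-LS with $\eta_1\le\eta_c/\log^2d$.*

By Theorems 4(a) and 5(c), the critical rate is $\eta_c$ up to logarithmic factors.

For a concrete case, take $\tau_0^2=1/d$, $m=d^2$, $T=d$, $\eta_1=c^2/(3\log d)$ and $\eta_2=d^{-1/3}$. Then $1-q_0$ may be a positive constant. Annealing on schedule costs $\exp(\Theta(d^{1/3}))$ steps, while LNSGD-S and LNSGD-R need fewer than $d^4$.

The last theorem treats small initializations and allows any constant $q_0$.

**Theorem 6 (Small initialization)** *Let $r=d^{-3/4}$, $N\ge d$, $m\le d^{1/\gamma}$, $q_0\ge\gamma$, $\eta_1=o(1)$ and $s\log d=o(\eta_1)$. Suppose the rate equals $\eta_1$ until a time that tends to infinity in probability. Then w.h.p. $g$ vanishes on all three rays from that time on, whatever rates are used later.*

## 4. Discussion and Future Work

After annealing, the network retains a record of its first phase in the single number $\eta_1\log T$. Lowering the final rate makes a gap of this size harder to cross. Dropping the rate during a record fluctuation avoids the crossing altogether.

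These results bear on the recovery claim of [14]. The proof of Lemma 51 there needs a fraction of order $r$ of the units to have their kink between the rays at annealing time. In Theorems 4 and 6 there are no such units. In particular, the assumptions of [14] allow a constant $q_0<1$, $\eta_1=\epsilon_1=d^{-1/9}$ and $s\le1/d$. The annealing time then tends to infinity, since the training loss is $\log2-o(1)$ for any bounded number of steps. Theorem 6 shows that Lemma 9 and Theorem 4 of [14] fail for these parameters. The results of [10], which inject Gaussian noise, are unaffected.

Theorem 4 has limits. It takes $T$ to be deterministic, and it needs $1-q_0$ to be small because it allows $f^{\mathcal P}$ to behave arbitrarily. Its upper bound needs a polylogarithmic ratio of rates and concerns the first time $\mathcal Q$ is learned. Removing these restrictions, and allowing weight decay or a trained output layer, remain open.

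## Appendix A. Additional Notations

We prove Theorems 4 and 5 with $10\varepsilon$ in place of $\varepsilon$, which suffices. Put
$$\theta=\varepsilon^2,\qquad\mu=cG,\qquad w=\eta_c/300,\qquad H=\lfloor e^{G^2/\eta_2}\rfloor .$$
We often use $e^{G^2/(2\eta)}=T^{\eta_1/\eta}$, $\eta_1=o(G^2)$ and $d^{-\gamma/2}=o(\mu)$. Constants in $O(\cdot)$ are absolute unless subscripted. We write $\mathbb E_t$ for expectation given the data and the past, and $\Delta X_t=X_{t+1}-X_t$.

**Units.** Let $a_j=\sqrt m\,V_j\cdot z$ and $b_j=\sqrt m\,V_j\cdot\zeta$. Initially these are independent centered Gaussians with standard deviations $s$ and $\eta_c$. We have $|h_t|\le\lambda_t$ and
$$g_\beta=\frac1m\sum_ju_j(a_j+\beta b_j)_+,\qquad \Delta(a_j,b_j)=u_jh_t\,\mathbf 1\{a_j+\beta_tb_j\ge0\}\,(1,r^2\beta_t).\tag{1}$$
Put $B_t=r^2\sum_{v<t}h_v\beta_v$. A unit is in one of three states.

- It is *linear* if $a_j\ge|b_j|$. It then moves by $u_j(\Delta S,\Delta B)$.
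- It is *dead* if $a_j<-|b_j|$. It then never moves again.
- It is *bent* otherwise. It is then active on ray $\operatorname{sgn}b_j$, inactive on ray $-\operatorname{sgn}b_j$, and active on ray $0$ exactly when $a_j\ge0$.

By considering the last step at which a unit was not linear, we get
$$a_j(t)\le\max\Big(a_j(0),\ \max_{v\le t}|b_j(v)|+\eta_1\Big)+2\max_{v\le t}|S_v|.\tag{2}$$

**Initialization.** Let $R=\max(1,4\eta_c\log d)$, so that $R^2/s\le\mu$. The *near* units are $\mathcal N=\{j:|a_j(0)|\le R\}$. Let $k$ be the fraction of units with $a_j(0)>R$. W.h.p. the following hold, and we condition on them.

- **(I1)** All units have $|b_j(0)|\le\eta_c\log d$.
- **(I2)** We have $|\mathcal N|/m\le R/s$ and $k=\frac12+O(\mu)$. The units with $a_j(0)>R$ initially contribute $O(\mu)$ to each $g_\beta$.
- **(I3)** For every $x\in[0,1]$ there are two negative units with $a(0)\in[x,x+w]$, one with $b(0)\ge\eta_c$ and one with $b(0)\le-\eta_c$.

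Claim (I1) is a Gaussian tail bound. Claim (I2) follows from Chebyshev's inequality, as the initial contribution has mean zero and variance $O(\tau_0^2)$. For (I3), take a grid of $O(1+1/w)$ intervals of length $w/2$. In each, the number of units of either kind is binomial with mean $\Omega(mr)=\Omega(d^{1/4})$, so a union bound applies.

As long as $|S|$ and $|B|$ have stayed at most $\frac14$, units with $a_j(0)>R$ remain linear and units with $a_j(0)<-R$ remain dead. Hence
$$g_\beta=k(S+\beta B)+\frac1m\sum_{j\in\mathcal N}u_j(a_j+\beta b_j)_++O(\mu).\tag{3}$$
Now let $t\le T$, and suppose $|S|$ has stayed at most $\frac14$. Since $r^2\eta_1T\le d^{-\gamma}$, equations (1)–(3) give
$$|B|\le d^{-\gamma},\quad |b_j|\le\omega:=\eta_c\log d+d^{-\gamma},\quad |a_j|\le\tfrac32R\ \ (j\in\mathcal N),\quad g_\beta=\tfrac12S+O(\mu).\tag{4}$$
We always have $\omega\le R/2$. If $\eta_1$ is large, then $\omega=o(\eta_1/\log d)$.

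## Appendix B. Outline of Algorithm Analyses

Without a bent unit we have $g_1+g_{-1}=2g_0$, so $\mathcal Q$ is not learned. All linear units follow the single process $S$. At rate $\eta$, this process behaves like an Ornstein–Uhlenbeck process with stationary variance $\eta$, and in the first phase it sweeps out roughly $[-G,G]$.

At a large rate, a unit carried to the kink steps over the narrow bent region and dies (Lemma 10). At a small rate, a negative unit carried there is trapped and grows until $\mathcal Q$ is learned (Lemmas 11–13). The delay is therefore the time $S$ needs to reach $G$ again, which Lemma 9 estimates.

## Appendix C. Toolbox of Lemmas and Concentrations

Let $\phi(v)=\frac12\int_0^1\alpha\tanh(\alpha v/2)\,d\alpha$. This function is odd, satisfies $\phi(v)=v/12+O(|v|^3)$, and has $\frac1{16}\le\phi'\le\frac1{12}$ on $[-1,1]$. A draw is *clean* if the example is pure and its label is not flipped.

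**Lemma 7 (One step)** *W.h.p. over the data, the following hold for every history:*
$$\mathbb E_th_t=-\lambda_t\Big(\sum_\beta\pi_\beta\phi(g_\beta)+O(\mu)\Big),\qquad \mathbb E_th_t^2=\lambda_t^2\big(\tfrac1{12}+O(\|g\|+\mu)\big),\tag{5}$$
$$\mathbb E_t[h_t\beta_t]=-\tfrac14\lambda_t\big(\phi(g_1)-\phi(g_{-1})+O(\mu)\big).\tag{6}$$
*If $\|g\|\le\frac1{50}$, then for $\beta=\pm1$,*
$$\mathbb E_t[h_t\mathbf 1\{\beta_t=\beta\}]\le-\lambda_t/40,\qquad \mathbb E_t[h_t\mathbf 1\{\beta_t\in\{0,\beta\}\}]\ge\lambda_t/40,\tag{7}$$
*and a clean draw has $y_{\beta_t}h_t/(\lambda_t\alpha_t)\in[0.4,0.6]$. A clean draw on a given ray, with $\alpha_t$ in a given subinterval of $[0,1]$ of length $0.1$, has probability at least $0.01$.*

**Proof** By the Dvoretzky–Kiefer–Wolfowitz inequality, the fraction of examples that are pure, lie on ray $\beta$ and have $\alpha\le v$ is $q_0\pi_\beta v+O(N^{-1/3})$, uniformly in $v$. The other examples make up a fraction $O(\mu)$ and have $|h_t|\le\lambda_t$. On pure examples $f=\alpha g_\beta$, and $h_t/\lambda_t$ has bounded variation in $\alpha$, uniformly in $g_\beta$. This gives the second moment in (5), and
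$$\mathbb E_t[h_t\mathbf 1\{\beta_t=\beta\}]=\lambda_t\Big(\pi_\beta\big[\tfrac14(1-2\delta)y_\beta-\phi(g_\beta)\big]+O(\mu)\Big).$$
The remaining claims follow by substitution, using $\sum_\beta\pi_\beta y_\beta=\sum_\beta\pi_\beta\beta y_\beta=0$ and $\delta\le\frac14$. ∎

The next lemma is a standard drift bound in the style of [8].

**Lemma 8 (Drift)** *Let $X$ be adapted, with $X_0\le x$ and $|\Delta X_t|\le\lambda$, and let $0<\kappa\le1$. Suppose that before a stopping time $\sigma$, whenever $X_t\ge x$, there is a predictable $l_t\in[0,\lambda]$ with $|\Delta X_t|\le l_t$ and $\mathbb E_t\Delta X_t\le-\kappa l_t$. Then for $L>0$,*
$$\Pr\Big[\max_{t\le n\wedge\sigma}X_t\ge x+\lambda+L\Big]\le ne^{-\kappa L/\lambda}.$$

**Proof** Since $e^v\le1+v+v^2$ for $|v|\le1$, the process $e^{\kappa X/\lambda}$ is a supermartingale during each excursion in $[x,\infty)$. Each excursion starts at height at most $x+\lambda$. Apply the maximal inequality and sum over the $n$ possible starting times. ∎

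**Lemma 9 (Sharp exit times)** *Let $X$ be adapted, with $|\Delta X_t|\le\lambda_t\le\eta\le\eta_1$. Suppose that before a stopping time $\sigma$ we have $X_t=O(G)$ and $\mathbb E_t(\Delta X_t)^2=(1+O(c))\lambda_t^2/12$.*

*(a) Suppose $\mathbb E_t\Delta X_t=-\lambda_t(X_t/24+O(\mu))$ before $\sigma$. If $x>x_0\ge\max(|X_0|,2\theta G)$, then*
$$\Pr\Big[\max_{t\le n\wedge\sigma}|X_t|\ge x\Big]\le n\exp\Big(-\frac{(1-\theta)(x^2-x_0^2)}{2\eta}\Big).$$

*(b) In the setting of (a), let $\eta=\eta_1$ and $X_0=0$. If $t$ is deterministic and all earlier rates are at least $\eta_1/\log d$, then $\Pr[t<\sigma,\ |X_t|\ge3\theta G]=o(1)$.*

*(c) Suppose instead that $\lambda_t\ge(1-c)\eta$ and $\mathbb E_t\Delta X_t\ge-\lambda_t((X_t)_+/24+O(\mu))$ before $\sigma$. For $0\le x\le2G$, the first time $\sigma_x$ at which $X\ge x$ satisfies*
$$\mathbb E[\sigma_x\wedge\sigma]\le\exp\Big(\frac{x^2+O(\theta G^2)}{2\eta}\Big).$$

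**Proof** (a) Let $F(x)=\exp((1-\theta)x^2/(2\eta))$. The logarithm of $F(X_{t+1})/F(X_t)$ is
$$(1-\theta)\big(X_t\Delta X_t+\tfrac12(\Delta X_t)^2\big)/\eta=O(c).$$
Suppose $|X_t|\ge\theta G$. Then $\mu\le(c/\theta)|X_t|$ and $\eta=o(X_t^2)$. Expanding the exponential to second order gives
$$\frac{\mathbb E_tF(X_{t+1})}{F(X_t)}-1=\frac{(1-\theta)\lambda_tX_t^2}{24\eta}\Big((1-\theta)\frac{\lambda_t}\eta-1+O(c/\theta)\Big)\le-\frac{\theta^3G^2\lambda_t}{50\eta}.$$
So $F(X)$ is a supermartingale on each excursion outside $(-\theta G,\theta G)$. Each such excursion starts at modulus at most $x_0$, and we conclude as in Lemma 8.

(b) Let $\rho=\theta^3G^2/(50\log d)$ and $e_t=\mathbb E[F(X_t);\,t<\sigma]$. The last display gives $e_{t+1}\le(1-\rho)e_t+F(2\theta G)$, so $e_t\le F(2\theta G)/\rho$. By Markov's inequality, the probability in question is at most $\rho^{-1}T^{-4\theta^2}\le d^{2c-4\gamma\theta^2}=o(1)$.

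(c) Let $\Psi(x)=\theta Gx+\frac12(1+\theta)x_+^2$, and now put $F=e^{\Psi/\eta}$ and $\psi=\Psi'(X_t)$. Then $\theta G\le\psi=O(G)$. Convexity gives $F(X_{t+1})/F(X_t)\ge e^{\psi\Delta X_t/\eta}$, so
$$\frac{\mathbb E_tF(X_{t+1})}{F(X_t)}\ge1+\frac{\psi\lambda_t}{24\eta}\Big((1-O(c))\psi-(X_t)_+-O(\mu)\Big)\ge1+\frac{\theta^2G^2}{50}.$$
We may assume $X_0<x$. Up to time $\sigma_x\wedge\sigma$, the value $F(X_t)$ lies between $e^{-O(\theta G^2)/\eta}$ and $F(x+\eta)$. Optional stopping yields
$$\mathbb E[\sigma_x\wedge\sigma]\le50(\theta G)^{-2}e^{O(\theta G^2)/\eta}F(x+\eta).$$
Finally, $50(\theta G)^{-2}\le T^\theta\le e^{\theta G^2/(2\eta)}$. ∎

## Appendix D. Proof of Theorem 4 (LNSGD-LS)

### D.1. Phase 1: Opening the Gap

**Lemma 10** *W.h.p., $|S_t|\le(1+\varepsilon)G$ for all $t\le T$, and each of $\pm S$ reaches $(1-\varepsilon)G$ by step $T/\log d$. If $\eta_1$ is large, then w.h.p. also $|S_T|\le4\theta G$, and every unit alive at step $T$ has*
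$$a_j(T)-u_jS_T\ge(1-3\varepsilon)G.\tag{8}$$

**Proof** Stop the process if $|S|$ exceeds $2G$. By (4) and (5), Lemma 9 applies to $\pm S$ during the first $T$ steps. Part (a) bounds the probability of reaching $\pm(1+\varepsilon)G$ by $T^{-\varepsilon}$. Part (c) bounds the expected stopped time to reach $(1-\varepsilon)G$ by $T^{1-\varepsilon}=o(T/\log d)$. This proves the first sentence.

Now let $\eta_1$ be large. Let $t_*$ be the first step with $\lambda_t<\eta_1/\log d$, or $T$ if that comes earlier. Lemma 9(b) gives $|S_{t_*}|\le3\theta G$ w.h.p. Lemma 9(a), with $\eta=\eta_1/\log d$, then gives $|S|\le4\theta G$ throughout $[t_*,T]$.

We next show that bent units die quickly. Call a step $t$ *regular* if $t+2\le t_*$ and $\lambda_{t+1}\ge\lambda_t/2$. All but $O(\log\log d)$ steps before $t_*$ are regular. Suppose unit $j$ is bent at a regular step, so that $|a_j|,|b_j|\le\omega=o(\lambda_t)$. Consider a clean draw on ray $\operatorname{sgn}b_j$ with $\alpha\in[0.1,0.2]$. It has $h_t\in[-0.12\lambda_t,-0.04\lambda_t]$.

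- If the unit is positive, this draw kills it.
- If the unit is negative, it becomes linear with $a_j\le0.12\lambda_t+\omega$. A following clean draw on ray $0$ with $\alpha\ge0.9$ has $h_{t+1}\ge0.18\lambda_t$ and kills it.

So each regular bent step is followed by death within two steps with conditional probability at least $10^{-4}$. By a union bound over the units, w.h.p. every unit is bent for $O_\gamma(\log d)$ steps before $t_*$.

For a live unit, only bent steps change $a_j-u_jS$, and each changes it by at most $\eta_1$. Thus every unit alive at a step $t\le t_*$ satisfies
$$|a_j(t)-u_jS_t-a_j(0)|\le O_\gamma(\eta_1\log d)=O_\gamma(G^2)\le\theta G .$$
At some step up to $t_*$ we have $u_jS\le-(1-\varepsilon)G$. A live unit with $a_j(0)\le(1-2\varepsilon)G$ would then have $a_j\le-(\varepsilon-\theta)G<-\omega$, which is impossible. So all such units are dead, and the survivors satisfy (8) at step $t_*$.

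On $[t_*,T]$ we have $|S|\le4\theta G$. The survivors therefore stay linear, and (8) persists. ∎

### D.2. Phase 2: Proof of the Lower Bound

Let $C$ be a large absolute constant. Let $\sigma$ be the first step $t\ge T$ with $|S_t|>(1-4\varepsilon)G$ or $|B_t|>(C+2)\mu$.

By (8) and induction, before $\sigma$ every surviving unit has $a_j\ge\varepsilon G$ and $|b_j|\le2\omega+(C+2)\mu<\varepsilon G$. So every survivor is linear, and $\mathcal Q$ is not learned. Moreover, (2) and (3) give $g_\beta=\frac12(S+\beta B)+O(\mu)$, with a constant independent of $C$.

By (6), whenever $\pm B\ge C\mu$, the drift of $\pm B$ is at most $-\mu r^2\eta_2$. Its steps have size at most $r^2\eta_2$. By Lemma 8, the probability that $B$ triggers $\sigma$ within $H$ steps is at most
$$2He^{-\mu^2/(r^2\eta_2)}\le2He^{-1/\eta_2}=o(1).$$

Before $\sigma$, Lemma 9(a) applies to $S$ with $\eta=\eta_2$ and $x_0=4\theta G$. The probability that $S$ triggers $\sigma$ within $n=\lceil T^{(1-10\varepsilon)\eta_1/\eta_2}\rceil\le H$ steps is at most
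$$n\,T^{-(1-8\varepsilon-O(\theta))\eta_1/\eta_2}=o(1).$$
This proves Theorem 4(a). ∎

### D.3. Phase 2: Closing the Gap

In this subsection $\eta_2$ is small and is used from a stopping time $t_0\le T$ on. We condition on any history with $\max_{t\le t_0}|S_t|\le2G$, so that (4) holds at $t_0$. Let $\nu$ be the first step after $t_0$ with $\|g\|\ge\frac1{100}$.

We first show that $g$ can only become large with the correct signs. Let $\mathcal N_-$ be the set of negative near units, and put
$$Z=\frac1m\sum_{j\in\mathcal N_-}|b_j|,\qquad M=kS-\frac Z4,\qquad A=kB-\frac1{2m}\sum_{j\in\mathcal N_-}b_j .$$

**Lemma 11** *W.h.p., at all steps $t_0\le t\le\nu\wedge(t_0+H)$, every bent unit is near, and*
$$g_0=M+\tfrac14Z+O(\mu),\qquad g_{\pm1}=M-\tfrac14Z+O(\mu),\qquad|M|\le19G,\tag{9}$$
$$\mathbb E_th_t=-\eta_2(\chi_tM+O(\mu))\quad\text{for some }\chi_t\in[\tfrac1{16},\tfrac1{12}].\tag{10}$$
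*In particular, if $\nu\le t_0+H$, then $\mathcal Q$ is learned at step $\nu$.*

**Proof** Stop also if $|S|$ or $|B|$ exceeds $\frac15$. Each application of Lemma 8 below is further stopped if an earlier bound fails.

*Step 1: near units.* The following three cases use (7).

- Let $j\in\mathcal N_-$ and $a_j+S\ge2R$. Then $a_j>0$. The increment of $a_j+S$ is zero if the unit is linear, and is $h_t\mathbf 1\{\beta_t=-\operatorname{sgn}b_j\}$ if it is bent.
- Let $j\in\mathcal N_-$ and $-a_j\ge2R$. The increment of $-a_j$ is zero if the unit is dead, and is $h_t\mathbf 1\{\beta_t=\operatorname{sgn}b_j\}$ if it is bent.
- Let $j$ be positive, near and alive, with $\pm(b_j-B)\ge R$. Then $\pm b_j>0$. The increment of $\pm(b_j-B)$ is zero if the unit is linear, and is $r^2h_t\mathbf 1\{\beta_t=\mp1\}$ if it is bent.

In each case Lemma 8 applies with $\kappa=\frac1{40}$ and $L=\frac12$. In the third case we stop at the unit's death, after which it is frozen. The total failure probability is $O(mHe^{-1/(80\eta_2)})=o(1)$.

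Hence negative near units have $|a_j|\le3R$. Positive near units have $|b_j|\le2R$, and then $a_j\le3R$ by (2). Since $R|\mathcal N|/m\le\mu$, equation (3) becomes
$$g_\beta=k(S+\beta B)-\frac1m\sum_{j\in\mathcal N_-}(\beta b_j)_++O(\mu).$$
Equivalently, $g_0=M+Z/4+O(\mu)$ and $g_{\pm1}=M-Z/4\pm A+O(\mu)$.

*Step 2: the process $A$.* Initially $A=O(\mu)$, and $\Delta A=r^2(k\beta_th_t+O(\mu\eta_2))$. Also $g_1-g_{-1}=2A+O(\mu)$. The argument used for $B$ in Section D.2 therefore shows that $A=O(\mu)$ throughout, w.h.p.

*Step 3: the process $M$.* Since $\phi$ is odd, (5) now reads
$$\mathbb E_th_t=-\eta_2\Big(\tfrac12\big[\phi(Z/4+M)-\phi(Z/4-M)\big]+O(\mu)\Big).$$
The mean value theorem gives (10). Initially $|M|\le10G$, and $\Delta M=kh_t+O(\mu\eta_2)$. So $\pm M$ has drift at most $-\eta_2G/4$ when $\pm M\ge10G$. Lemma 8 with $L=8G$ gives $|M|\le19G$, except with probability $2He^{-2G^2/\eta_2}=o(1)$.

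*Step 4: conclusion.* Up to and including the stopping time, $\|g\|\le\frac1{50}$. The bounds above then give $k|S|\le\frac1{50}+O(\mu)$, $Z\le\frac4{50}+O(G)$ and $k|B|\le|A|+Z/2$. Thus $|S|,|B|<\frac15$, so the extra stopping never occurs and all bent units are near.

At step $\nu$, (9) forces $Z/4\ge\frac1{100}-O(G)$. Hence $y_\beta g_\beta\ge\frac1{200}$ on every ray. ∎

Call a unit *caught* if it is negative and $|a_j|\le|b_j|-w$. One caught unit is enough to learn $\mathcal Q$. Put $T'=\lceil100m/(r^2\eta_2)\rceil$. This is polynomial in $d$, so $T'\le H/2$.

**Lemma 12** *Suppose unit $j$ is caught at a stopping time $t_1$.*

*(a) For any schedule whose rates from $t_1$ on are at most $\eta_c/\log^2d$, the following holds w.h.p. For any prescribed polynomial number of steps, and as long as $\|g\|\le\frac1{50}$, $b_j$ keeps its sign and $|b_j|-|a_j|$ stays above its value at $t_1$ minus $w$.*

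*(b) If $t_0\le t_1\le t_0+H/2$, then $\nu\le t_1+T'$ w.h.p.*

**Proof** (a) By symmetry assume $b_j>0$. While the unit is bent, (1) and (7) show that $b_j$ has drift at least $r^2\lambda_t/40$. They also show that $a_j$ has drift at most $-\lambda_t/40$ when $a_j\ge0$, and at least $\lambda_t/40$ when $a_j<0$.

Apply Lemma 8 to $-b_j$, $a_j$ and $-a_j$, with $L=w/4$. Except with probability $\mathrm{poly}(d)\,e^{-\Omega(\log^2d)}$, $b_j$ falls by at most $w/3$ and $|a_j|$ rises by at most $w/3$. In particular the unit stays bent.

(b) Suppose $\nu>t_1+T'$. By (a) and Azuma's inequality, outside an event of probability $o(1)$, $|b_j|$ grows by at least $T'r^2\eta_2/50\ge2m$. Then $Z\ge2$, which contradicts (9) and $\|g\|<\frac1{100}$. ∎

It remains to show that some unit is caught when $S$ crosses the gap. A single unit might arrive at the kink with $b_j$ close to zero, so we follow two units at once.

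**Lemma 13** *Let $\eta_1$ be large, and suppose $\max_{t\le t_0}|S_t|\le x\le(1+\varepsilon)G$. W.h.p., within $\exp\big((x^2+O(\theta G^2))/(2\eta_2)\big)$ steps after $t_0$, either $\nu$ occurs or some unit is caught.*

**Proof** Take the two units of (I3) with $a(0)\in[x+\theta G,\,x+\theta G+w]$. Since $\omega<\theta G$, both are linear up to $t_0$. Let $t_1$ be the first step at which one of them is caught or has $a<0$, truncated at $\nu\wedge(t_0+H)$.

Fix one of the two units and put $E=a_j-|b_j|$. Before $t_1$ the unit is bent exactly when $E<0$, and $E>-w$. At a bent step, $|\Delta E|\le2\eta_2$, and $\mathbb E_t\Delta E\le-\eta_2/50$ by (7).

Let $v_1<v_2<\cdots$ be the bent steps before $t_1$. We have $E_{v_{i+1}}\le E_{v_i+1}$: either the two times coincide, or the right side is nonnegative and the left side is negative. So if $v_{n+1}$ exists, then
$$-w<E_{v_{n+1}}\le\sum_{i\le n}\Delta E_{v_i}.$$
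For $n=\lceil100w/\eta_2\rceil$, the drifts in this sum total at most $-2w$. By Azuma's inequality, $v_{n+1}$ exists with probability at most $e^{-\Omega(w/\eta_2)}=o(1)$. Thus w.h.p. both units satisfy, for all $t\le t_1$,
$$|a_j(t)-a_j(0)+S_t|\le101w,\qquad|b_j(t)-b_j(0)+B_t|\le w.\tag{11}$$

Suppose one of them has $a<0$ at $t_1$. Then its $a$ lies in $[-\eta_2,0)$, so by (11) both units have $|a|\le204w$. Their $b$-coordinates differ by at least $598w$, so one of them has $|b|\ge299w$ and is caught.

It remains to bound $t_1$. Since $w=o(G)$, (11) shows that $S<x+2\theta G$ before $t_1$. While this inequality and the bounds of Lemma 11 hold, we have $-19G\le M\le kS\le2G$. So $S$, $Z$ and $\|g\|$ are all $O(G)$, and (10) gives
$$\mathbb E_t\Delta S\ge-\eta_2(S_+/24+O(\mu)).$$
Apply Lemma 9(c) at level $x+2\theta G$, stopping at $t_1$ or at a failure of Lemma 11. Markov's inequality, at the cost of a further factor $e^{\theta G^2/\eta_2}\to\infty$, gives the stated bound on $t_1-t_0$. This bound is below $H/2$, so the truncation at $t_0+H$ plays no role. ∎

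### D.4. Proof of the Upper Bounds

For (b), Lemma 10 lets us take $x=(1+\varepsilon)G$ in Lemma 13. Lemmas 11 and 12(b) then give
$$D\le T^{(1+3\varepsilon)\eta_1/\eta_2}+T'\le T^{(1+10\varepsilon)\eta_1/\eta_2}.$$

For (c), a full-batch step is the average of the single-example steps with $\delta=0$. Define $\Delta S$ and $\Delta B$ as the corresponding averages. Linear units still follow $(S,B)$, dead units do not move, and the bounds on step sizes are unchanged. So (2)–(4) still hold.

By (5), $\Delta S=-\lambda_t(S/24+O(\mu))$ deterministically, and hence $S=O(\mu)$ up to step $T$. Taking $x=\theta G$ in Lemma 13 gives $D\le T^{O(\theta)\eta_1/\eta_2}+T'\le T^{\varepsilon\eta_1/\eta_2}$. ∎

## Appendix E. Proof of Theorem 5

By Lemmas 11 and 12(b), it suffices to show that w.h.p. $t_0\le T$, $\max_{t\le t_0}|S_t|\le2G$, and some unit is caught at $t_0$.

**(a)** By (I3) with $x=0$, some negative unit starts with $|b_j|-|a_j|\ge299w$. It is caught at step $0$.

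**(b)** Consider the run with constant rate $\eta_1$, which agrees with LNSGD-R up to $t_0$. By Lemma 9(a), w.h.p. $|S|\le(1-3\varepsilon)G$ up to step $T^{1-10\varepsilon}$. By Lemma 10, $S$ reaches $(1-\varepsilon)G$ by step $T/\log d$, and $|S|\le2G$ up to step $T$.

Between steps $T^{1-10\varepsilon}$ and $T/\log d$, the process $S$ therefore sets at least $\varepsilon G/\eta_1\to\infty$ new maxima. After each one, with conditional probability at least $0.01$, the next draw is clean, lies on ray $0$ and has $\alpha\ge\frac12$. Such a draw has $h\ge\eta_1/5$ and triggers the rule. So $t_0\le T$ w.h.p.

Take the two units of (I3) with $x=S_{t_0}$. Before $t_0$ they have $a\ge\eta_1/5>\omega$ and are linear. At $t_0$ both have $a\in[0,w]$, and their $b$-coordinates differ by at least $600w$. One of them is caught.

**(c)** By Lemma 10 and (4), $|S|\le2G$ and $\|g\|=O(G)$ up to step $T$. Apply Lemma 12(a) from step $0$ to the unit found in (a). At step $T$ it has $|b_j|-|a_j|\ge298w$, so it is still caught. ∎

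## Appendix F. Proof of Theorem 6

This is the absorbed random walk of [6], run for all units at once. We use only (1).

Fix $n$ and let $d\to\infty$. W.h.p. the first $n$ steps use rate $\eta_1$ and draw distinct examples, which we may treat as independent samples from the population. On these examples the output starts at $O_P(s)$ and changes by $O_P(\eta_1)$ per step. Hence
$$h_t/\eta_1=\xi_t+o_P(1),\qquad\xi_t=\alpha_t\tilde y_t/2 .$$
The $\xi_t$ are independent. Each is zero with probability $p_0\le1-\gamma$, and is otherwise uniform on $[-\frac12,\frac12]$. Also, w.h.p. all $|a_j(0)|$, and all $|b_j(t)|$ with $t\le n$, are $o(\eta_1)$ uniformly in $j$.

Let $v_\beta$ be the first step that draws a nonzero point of ray $\beta$. A unit that is alive initially makes its first move at one of these three steps, say $v_\beta$. From then on, up to and including the first later step at which it is not linear,
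$$a_j(t)=u_j\eta_1W^\beta_t+o_P(\eta_1),\qquad W^\beta_t=\sum_{v_\beta\le v<t}\xi_v ,$$
uniformly in $j$.

For $t>v_\beta$, the variable $W^\beta_t$ has a bounded density. So w.h.p. none of the at most $3n$ values $\eta_1|W^\beta_t|$ is as small as the error terms or the $|b_j|$. A unit that has moved is therefore linear until $u_jW_t^\beta<0$, at which step it is dead.

The increments of each walk after its first are symmetric and nondegenerate. So the probability that all three walks have taken both signs by step $n$ tends to $1$ as $n\to\infty$, uniformly over $p_0\le1-\gamma$. On that event all units are dead, up to the $o(1)$ probability already discarded. Dead units receive no gradient from any example, so $g$ vanishes on the three rays from then on. ∎
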